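# OPTIMAL DISCREPANCY BOUNDS FOR DOMAIN GENERALIZATION AND EPISODIC META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines how much the $\mathcal Y$-discrepancy between domains can guarantee about domain generalization (DG). The existing bound for discrepancy-optimal meta-learning adds the mean discrepancy $\Delta$ to the training error. For $N$ source domains and VC dimension $d$, we replace $\Delta$ by $\min\{\Delta,C\sqrt{\Delta d\ln(e/\Delta)/N}\}$ and remove the $O(1/\sqrt n)$ term in the per-domain sample size $n$. This follows from a uniform bound that uses the whole distribution of the pairwise discrepancies. We prove that bound optimal up to an absolute constant for every such distribution, jointly in $N$, $d$, the number of representations and the confidence level. We also give a guarantee for episodes recycled from one pool of domains, where the existing bound fails, and find the minimax excess risk under every discrepancy distribution.

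## 1 INTRODUCTION

In *domain generalization* (DG), a classifier is trained on samples from several source domains and evaluated on a new one (Blanchard et al., 2011). A common strategy is to learn features in which the domains have small discrepancy.

*Discrepancy-Optimal Meta-Learning for Domain Generalization* (Anonymous; DOML below) supports this strategy with a bound for episodic training. For losses in $[0,1]$, $M$ episodes and $n$ examples per domain, its Theorem 1 states that with probability $1-5\delta$,
$$|\text{target error}-\text{training error}|\le\hat\Delta+O(1/\sqrt n)+O(1/\sqrt M)+3\delta. \tag{1}$$
Here $\hat\Delta$ is the mean empirical $\mathcal Y$-discrepancy between the meta-source and meta-target samples.

The discrepancy term of (1) is charged in full however many sources there are. Bounds for empirical risk minimization (ERM) decay as $\sqrt{d/N}$ but gain nothing from a small discrepancy. We find the best way to combine the two effects.

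- Theorem 1 is an observable bound in terms of the pairwise discrepancies, uniform over learned representations.
- Theorem 2 strengthens (1) for independent episodes and gives a corresponding bound for recycled episodes.
- Theorem 3 shows that Theorem 1 and the new discrepancy term of Theorem 2 are optimal, including their logarithms.
- Corollary 1 gives the minimax excess risk for every $n$ and every law of the discrepancy.

The answer is not determined by any one moment of the discrepancy. Domains with discrepancy at least $s$ can be overfitted with a budget of $d\ln(e/s)$, and a single class of VC dimension $d$ can spend this budget at all scales $s$ at once.

## 2 RELATED WORK

**Domain Generalization.** Additive discrepancy terms appear in Zhang et al. (2012) and Albuquerque et al. (2020). The closest work is that of Gouk et al. (2024), who treat covariate shift with all pairwise distances at most $\rho$. Their upper bound adds $\rho$, while their lower bound multiplies $\rho$ by a Rademacher complexity. Dwork et al. (2025) control the fraction of domains with large error by a shattering dimension, which can have order $d\ln(1/\alpha)$ at margin $\alpha$. Our budget $d\ln(e/s)$ has the same form. Dwork et al. (2026) study adversarial domains, and Wang et al. (2026) relate a confidence term to invariance under curvature assumptions.

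**Meta-learning.** The sampling model comes from Baxter (2000) and Maurer (2005). The bilevel method of DOML also appears in Jia & Zhang (2024). We handle overlapping episodes by convexity, as Blum et al. (1999) do for cross-validation.

**Empirical processes.** Variance-sensitive bounds are classical (Giné & Koltchinskii, 2006; Maurer & Pontil, 2009), and the (b) parts of our two lemmas follow their localization method. Montgomery-Smith (1990) described Rademacher sums by Peetre's $K$-functional. We also borrow the splitting into large and small coordinates (Mendelson, 2008) and the doubly exponential scales of chaining (Talagrand, 2014). The lower bounds use Assouad's product construction, the second-moment method for paths in trees (Arias-Castro et al., 2008), and a coupon-collector argument of the kind used by Auer & Ortner (2007).

## 3 PRELIMINARIES

### 3.1 SET-UP

**Notations.** A domain is a distribution $P$ on $\mathcal X\times\{0,1\}$. Its error is $\epsilon_P(h)=\mathbb E_P\,\ell(h(x),y)$, where $\ell:\{0,1\}^2\to[0,1]$. All lower bounds use the 0–1 loss. Hypotheses have the form $h=g\circ f$, with a feature extractor $f\in\mathcal F$ and a binary classifier $g\in\mathcal G$. Both classes are taken countable to avoid measurability issues.

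The composite class $\mathcal H$ has VC dimension at most $d\ge1$, and $\ln|\mathcal F|\le\kappa$, where $\kappa=\infty$ is allowed. The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants. We write $X\preceq Y$ for stochastic domination.

**Objective.** The $N$ sources are i.i.d. from an environment $\mathscr P$. Let $Q_i$ be the empirical distribution of $n$ examples from the $i$-th source. For $n=\infty$, it is the source itself. Let $Q,Q'$ be fresh independent copies of $Q_i$, and put $\bar P=\mathbb EQ$. Define
$$R(h)=\mathbb E_{P\sim\mathscr P}\,\epsilon_P(h),\qquad \hat R(h)=\frac1N\sum_{i=1}^N\epsilon_{Q_i}(h),\qquad \mathrm{gap}(f)=\sup_{g\in\mathcal G}|R(g\circ f)-\hat R(g\circ f)|.$$
An algorithm $A$ maps source data $\hat{\mathcal S}$ to $A(\hat{\mathcal S})=A^g(\hat{\mathcal S})\circ A^f(\hat{\mathcal S})\in\mathcal H$. Inside an error or a discrepancy, $\hat{\mathcal S}$ stands for the pooled empirical distribution.

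### 3.2 DOMAIN DISCREPANCY

**Definition 1. (Discrepancy profiles)** *The $\mathcal Y$-discrepancy in the feature space of $f$ is*
$$\mathrm{disc}_f(P,P')=\sup_{g\in\mathcal G}|\epsilon_P(g\circ f)-\epsilon_{P'}(g\circ f)|.$$
*The profile of $f$ is the random variable $D_f=\mathrm{disc}_f(Q,Q')$. The empirical profile is $\hat D_f=\mathrm{disc}_f(Q_i,Q_k)$, where the data are fixed and $(i,k)$ is a uniform pair of distinct indices. For one hypothesis, put $V_h=|\epsilon_Q(h)-\epsilon_{Q'}(h)|$ and define $\hat V_h$ likewise.*

**Definition 2. (Averaged discrepancy)** *For a random variable $D\in[0,1]$ and $t>0$, with suprema over random variables $W\in[0,1]$, let*
$$K_t(D)=\sup\{\mathbb E[DW]:\mathbb EW^2\le t\},$$
$$\Gamma_t(D)=\sup\big\{\mathbb E[DW]:\ \mathbb E[W^2\mathbb 1_{D\ge s}]\le t\ln(e/s)\ \text{ for all }s\in(0,1]\big\}.$$

Replacing $W$ by $\mathbb E[W\mid D]$ shows that both depend only on the law of $D$. The first is a dual form of the $K$-functional. For a constant profile $\rho$, the second is $\Gamma_t(\rho)=\rho\min\{1,\sqrt{t\ln(e/\rho)}\}$.

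The cost of selecting the representation will be
$$\lambda(x)=\min\{\kappa,\ d\ln(e+1/x)\}.$$
The function $x\lambda(x)$, extended by $0$ at $0$, is concave and nondecreasing. Our bound is
$$\mathfrak B_u(D)=\Gamma_{d/N}(D)+K_{(\lambda(\mathbb ED)+u)/N}(D)+\frac{\lambda(d/N)+u}{N}, \tag{2}$$
where the middle term is $0$ if $D=0$.

## 4 LEARNING GUARANTEES

We first bound the gap by the profile and then estimate the profile from data. We next derive the episodic bounds, show optimality, and compare with earlier results.

### 4.1 DISCREPANCY-BASED DG BOUNDS

In both lemmas, fix $f\in\mathcal F$, $u\ge1$ and $s\in(0,1]$, and put $t=(d\ln(e/s)+u)/N$.

**Lemma 1. (Profile-based DG Bound)** *We have $\mathbb E\,\mathrm{gap}(f)\le C\Gamma_{d/N}(D_f)$. Each of the following holds with probability at least $1-e^{-u}$:*

*(a)* $\mathrm{gap}(f)\le C[\Gamma_{d/N}(D_f)+K_{u/N}(D_f)+u/N]$;

*(b)* $|R(h)-\hat R(h)|\le C[K_t(V_h)+s\sqrt t+t]$ *for all $h\in\mathcal H$.*

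The proof is in Appendix B.1. The profiles in Lemma 1 are unknown, but they can be replaced by empirical ones at no further cost in order.

**Lemma 2. (Estimating the Profile)** *Let $N\ge2$. Each of the following holds with probability at least $1-e^{-u}$:*

*(a)* $\Gamma_{d/N}(D_f)+K_{u/N}(D_f)\le C[\Gamma_{d/N}(\hat D_f)+K_{u/N}(\hat D_f)+u/N]$;

*(b)* $K_t(V_h)\le C[K_t(\hat V_h)+s\sqrt t+t]$ *for all $h\in\mathcal H$.*

The proof is in Appendix B.2. Together the lemmas give the main bound.

**Theorem 1. (DG Bound based on Averaged Discrepancy)** *Let $N\ge2$, $1\le n\le\infty$ and $u\ge1$. With probability at least $1-e^{-u}$,*
$$\mathrm{gap}(f)\le C\,\mathfrak B_u(D)\qquad\text{for all }f\in\mathcal F\text{ and all }D\succeq\hat D_f.$$
*In particular, one may take $D=\hat D_f$. The statement also holds, for $N\ge1$, with $D_f$ in place of $\hat D_f$.*

The proof is in Appendix B.3. If only the mean $\Delta=\mathbb ED$ is retained, Proposition 2 in Appendix A gives
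$$\mathfrak B_u(D)\le C\min\Big\{\Delta,\sqrt{\frac{\Delta(d+\lambda(\Delta)+u)}N}\Big\}+\frac{\lambda(d/N)+u}N. \tag{3}$$

We now turn to meta-learning. Given episodes $(\hat{\mathcal S}_i,\hat{\mathbb T}_i)_{i\le M}$, the two empirical terms of (1) are
$$\hat L(A)=\frac1M\sum_i\epsilon_{\hat{\mathcal S}_i}(A(\hat{\mathcal S}_i)),\qquad \hat\Delta(A)=\frac1M\sum_i\mathrm{disc}_{A^f(\hat{\mathcal S}_i)}(\hat{\mathcal S}_i,\hat{\mathbb T}_i).$$
For a sufficiently large absolute constant $C_0\ge1$, set
$$\varphi_r(x)=\min\Big\{x,\ C_0\sqrt{r\,x\,(d+\lambda(x))}\Big\}.$$

**Theorem 2. (DG Bound for Episodic Meta-learning)**

*(a) Independent episodes. Suppose the episodes are i.i.d., each with a possibly random number $N$ of sources and one further domain as target. Let $L(A)=\mathbb E\,R(A(\hat{\mathcal S}))$. For a class $\mathcal A$ of algorithms, put*
$$\Pi=\sup_{A\in\mathcal A}|\hat L(A)-\mathbb E\hat L(A)|,\qquad\Psi=\sup_{A\in\mathcal A}|\hat\Delta(A)-\mathbb E\hat\Delta(A)|.$$
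*Then all $A\in\mathcal A$, including the output of any meta-learner, satisfy*
$$|L(A)-\hat L(A)|\le\varphi_{\mathbb E[1/N]}\big(\hat\Delta(A)+\Psi\big)+\Pi. \tag{4}$$

*(b) Recycled episodes. From one pool of $N\ge2$ domains, form all $M=N(2^{N-1}-1)$ episodes that consist of a target and a nonempty set of other domains. For $u\ge1$, with probability at least $1-e^{-u}$, every algorithm satisfies*
$$\frac1M\sum_i\big|R(A(\hat{\mathcal S}_i))-\epsilon_{\hat{\mathcal S}_i}(A(\hat{\mathcal S}_i))\big|\le C\Big[\varphi_{1/N}(\hat\Delta(A))+\sqrt{\frac{\hat\Delta(A)\,u}N}+\frac{\lambda(d/N)+u}N\Big].$$

The proof is in Appendix B.4.

**Theorem 3. (Optimality)** *Fix $N\ge2$, $d$ and $\kappa$, and let $n=\infty$.*

*(a) Let $u\ge4$, and let $B$ be a nonnegative function of laws on $[0,1]$ that is nondecreasing for $\preceq$. Suppose that for all classes with parameters $d,\kappa$ and all environments, with probability at least $1-e^{-u}$, we have $\mathrm{gap}(f)\le B(\hat D_f)$ for all $f$. Then*
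$$B(D)\ge c\min\{1,\mathfrak B_u(D)\}\qquad\text{for every }D.$$

*(b) For every $x\in(0,1]$, there are classes with these parameters, an environment and an algorithm such that independent episodes with $N$ sources satisfy $\mathbb E\hat\Delta(A)\le x$ and $L(A)-\mathbb E\hat L(A)\ge c\,\varphi_{1/N}(x)$.*

The proof is in Appendices B.5 and B.6.

### 4.2 COMPARISON WITH RELATED BOUNDS

Table 1: Orders of the bounds at fixed confidence. Here $\rho$ bounds all true pairwise discrepancies.

| Bound | Discrepancy term | Other terms |
|---|---|---|
| DOML | $\hat\Delta$ | $\Pi+\Psi+O(1/\sqrt n)+3\delta$ |
| **Theorem 2(a)** | $\varphi_{\mathbb E[1/N]}(\hat\Delta+\Psi)$ | $\Pi$ |
| Empirical Bernstein | $\sqrt{\mathbb E\hat D_f^2\,d\ln N/N}$ | $d\ln N/N$ |
| **Theorem 1** | first two terms of (2) | $(\lambda(d/N)+1)/N$ |
| Gouk et al. (2024) | $\min\{\rho,\sqrt{d/N}\}$ | $\sqrt{d/(Nn)}$ |
| **Corollary 1** | $\rho\min\{1,\sqrt{d\ln(e/\rho)/N}\}$ | $\sqrt{d/(Nn)}$ |

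**Comparison with DOML.** The $O(1/\sqrt M)$ terms of (1) are bounds on $\Pi$ and $\Psi$; see term (III) of its Appendix B.1 and term (II) of its Appendix B.2. Since $\varphi_r(x)\le x$, inequality (4) implies (1) without the terms $O(1/\sqrt n)$ and $3\delta$. Its discrepancy term also vanishes as $N$ grows. For a fixed representation that term is at most $C\sqrt{xd/N}$, with $x=\hat\Delta+\Psi$. Learning the representation can cost a further factor $\sqrt{\ln(e+1/x)}$. When $N\le d$, Theorem 3(b) shows that a term of order $x$ cannot be avoided.

The proof of (1) treats the episodes as independent, whereas DOML's comparison with ERM substitutes the number $M\approx N2^{N-1}$ of recycled episodes. Appendix B.7 shows that (1) is then false by a constant margin. This is why Theorem 2(b) concerns the predictors actually trained, and why its remainder is polynomial in $N$.

**Comparison with variance bounds.** The third row of Table 1 is the bound of Maurer & Pontil (2009), applied to the per-domain errors and expressed through discrepancies. Theorem 1 can be polynomially smaller than both it and an additive bound. Take $\kappa=0$ and $d=\sqrt N$, and let the profile equal $1$ with probability $1/N$ and $N^{-3/4}$ otherwise. The mean discrepancy and the leading Bernstein term are both at least of order $N^{-3/4}$, while $\mathfrak B_1=O(\sqrt{\ln N}/N)$.

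**Comparison with ERM.** The upper bound in Corollary 1 covers the bounded-distance setting of Gouk et al. (2024) for VC classes and improves their upper bound. Our matching lower bound allows the labels to shift too, as the $\mathcal Y$-discrepancy does.

## 5 ALGORITHM

Theorem 1 suggests minimizing $\hat R(g\circ f)+C\mathfrak B_u(\hat D_f)$ over $f$ and $g$. Given the pairwise discrepancies, the penalty is computed by two finite convex programs. Applying Theorem 1 to a minimizer $\hat h$ and to a competitor gives, with probability at least $1-e^{-u}$,
$$R(\hat h)\le\inf_{f,g}\big[R(g\circ f)+2C\,\mathfrak B_u(\hat D_f)\big].$$

For finite $n$, the empirical discrepancies include sampling noise. When the representation is fixed, the next result separates that noise from the true shift.

**Corollary 1. (Minimax Excess Risk)** *Let $\mathcal F=\{f\}$, use the 0–1 loss, and fix a law $D$ on $[0,1]$. Let $\mathfrak E(D)$ be the set of environments in which two independent domains satisfy $\mathrm{disc}_f(P,P')\preceq D$. For all $N,n,d\ge1$,*
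$$\sup_{\mathcal H:\,\mathrm{VC}(\mathcal H)\le d}\ \inf_{\hat h}\ \sup_{\mathscr P\in\mathfrak E(D)}\Big[\mathbb E R(\hat h)-\inf_{h\in\mathcal H}R(h)\Big]\asymp\min\Big\{1,\ \Gamma_{d/N}(D)+\sqrt{\frac d{Nn}}\Big\}.$$
*The infimum includes learners whose output lies outside $\mathcal H$. ERM attains the rate.*

The proof is in Appendix B.8.

## 6 CONCLUSION

Domain discrepancy averages out over the source domains, and $\mathfrak B_u$ gives the rate at which it does so. This strengthens the bound for discrepancy-optimal meta-learning and yields a valid form for recycled episodes. The optimality is in the worst case over binary classes, and the constants are not optimized. A further improvement must use more than the pairwise discrepancies, such as the structure of a particular class or the sampling noise at finite $n$.

## REFERENCES

I. Albuquerque, J. Monteiro, M. Darvishi, T. H. Falk, and I. Mitliagkas. Generalizing to unseen domains via distribution matching. arXiv:1911.00804, 2020.

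Anonymous. Discrepancy-optimal meta-learning for domain generalization. Manuscript under double-blind review.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.

J. Baxter. A model of inductive bias learning. *JAIR*, 12, 2000.

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.

A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*, 1999.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

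V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42, 2014.

H. E. Daniels. The statistical theory of the strength of bundles of threads. I. *Proc. Royal Society A*, 183, 1945.

C. Dwork, A. Ghasemi, and L. Hu. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.

C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.

E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34, 2006.

H. Gouk, O. Bohdal, D. Li, and T. Hospedales. On the limitations of general purpose domain generalisation methods. arXiv:2202.00563, 2024.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A*, 69, 1995.

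W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

C. Jia and Y. Zhang. Meta-learning the invariant representation for domain generalization. *Machine Learning*, 2024.

A. Maurer. Algorithmic stability and meta-learning. *JMLR*, 6, 2005.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

S. Mendelson. On weakly bounded empirical processes. *Mathematische Annalen*, 340, 2008.

S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 109, 1990.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

X. Wang, L. Bai, X. Yang, and R. Y. D. Xu. Extending Rademacher complexity-based generalization theory to domain generalization. arXiv:2611.25650, 2026.

C. Zhang, L. Zhang, and J. Ye. Generalization bounds for domain adaptation. *NeurIPS*, 2012.

## A TECHNICAL TOOLS

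**Proposition 1. (Known Inequalities)** *Let $p,u,v\ge1$ and $s\in(0,1]$. Below, $\varepsilon$ ranges over $(0,1]$.*

1. *For every probability measure $\mu$, the class $\mathcal H$ contains an $\varepsilon$-net for the distance $\mu(h\ne h')$ of size at most $(30/\varepsilon)^d$.*
2. *Let $T\subset\prod_i[-a_i,a_i]$, $r^2=\sum_ia_i^2$, and $Z=\sup_{x\in T}|\sum_i\sigma_ix_i|$ with independent uniform signs. Then $\|Z\|_p\le\mathbb EZ+Cr\sqrt p$. If $T$ has Euclidean $\varepsilon r$-covers of size at most $(e/\varepsilon)^v$, then $\mathbb EZ\le Cr\sqrt v$.*
3. *Independent $Y_i\in[0,2]$ satisfy $\|\sum_iY_i\|_p\le C(\sum_i\mathbb EY_i+p)$.*
4. *Suppose a class of functions is bounded by $1$, has second moments at most $s^2$, and has $L_2(\mu)$ $\varepsilon$-covers of size at most $(e/\varepsilon)^v$ for all finitely supported $\mu$. With probability at least $1-e^{-u}$, all its empirical means over $N$ i.i.d. points are within $C(s\sqrt t+t)$ of their expectations, where $t=(v\ln(e/s)+u)/N$.*
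5. *For i.i.d. $Y_i$ and $a>1$, with probability at least $1-1/a$, we have $\frac1N\#\{i:Y_i>x\}\le a\Pr(Y_1>x)$ for all $x$.*

Part 1 is due to Haussler (1995). Parts 2 and 3 are forms of the bounded-differences, Dudley and Bernstein inequalities (Boucheron et al., 2013). Part 4 is Corollary 5.1 of Chernozhukov et al. (2014) combined with Talagrand's concentration inequality. Part 5 is due to Daniels (1945).

Put $s_j=2^{1-2^j}$ for $j\ge0$. Call $(s_{j+1},s_j]$ *scale $j$*, and write $X^{(j)}=X\mathbb 1_{s_{j+1}<X\le s_j}$. Let $\psi_\tau(x)=\min\{x,x^2/\tau\}$, with $\psi_0(x)=x$.

**Proposition 2. (Properties of $K$ and $\Gamma$)**

1. *On nonnegative variables, $K_t$ is monotone, positively homogeneous and subadditive, and*
$$\min\{1,\sqrt t\}\,\mathbb EX\le K_t(X)\le\sqrt{t\,\mathbb EX^2}.$$
*For $X\in[0,1]$, we have $K_t(X)\le\Gamma_t(X)\le\mathbb EX$. Multiplying $t$ by $a\ge1$ multiplies either functional by a factor in $[1,\sqrt a]$.*
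2. *Every $\tau\ge0$ satisfies $K_t(X)\le\mathbb E\psi_\tau(X)+\tau t$. Some $\tau\ge0$, called a threshold for $(X,t)$, satisfies $\max\{\mathbb E\psi_\tau(X),\tau t\}\le K_t(X)$.*
3. *For $X,Y\in[0,1]$, we have $\Gamma_t(X)\asymp\sum_jK_{2^jt}(X^{(j)})$ and $\Gamma_t(X)\le C\sqrt{t\,\mathbb EX}$. If $X\preceq Y$, then $\Gamma_t(X)\le C\Gamma_t(Y)$.*

*Proof.* Part 1 follows from the definitions, using constant $W$, rescaling of $W$, and Cauchy–Schwarz.

For part 2, note that $xw\le\psi_\tau(x)+\tau w^2$ for $w\in[0,1]$. If $\Pr(X>0)\le t$, then $K_t(X)=\mathbb EX$ and $0$ is a threshold. Otherwise choose $\tau>0$ so that $W=\min\{1,X/\tau\}$ has $\mathbb EW^2=t$. Then $\tau W^2\le XW=\psi_\tau(X)$, so $\tau$ is a threshold.

For part 3, we use $2^{j-1}\le\ln(e/s_j)\le2^j$. If $W$ is feasible for $\Gamma_t$, its restriction to scale $j$ has second moment at most $2^{j+1}t$. Conversely, if each $W_j$ is feasible for $K_{2^jt}$ and supported on scale $j$, then $\frac12\sum_jW_j$ is feasible for $\Gamma_t$. This proves the equivalence. The sum is at most $\sum_j\sqrt{2^jts_j\mathbb EX}\le C\sqrt{t\,\mathbb EX}$.

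Finally, couple $X\le Y$. Then
$$X^{(k)}\le\sum_{j\le k}\min\{1,s_k/s_{j+1}\}\,Y^{(j)}\le\sum_{j\le k}2^{2-2^{k-j}}Y^{(j)}.$$
Apply $K_{2^kt}$, sum over $k$, and use part 1 together with $\sum_{l\ge0}2^{l/2}2^{2-2^l}<\infty$. □

## B PROOF OF MAIN RESULTS

### B.1 PROOF OF LEMMA 1

**Step 1: Symmetrization.** Take independent copies $Q_i'$ and put
$$a_i=\mathrm{disc}_f(Q_i,Q_i'),\qquad x_i(g)=\epsilon_{Q_i}(g\circ f)-\epsilon_{Q_i'}(g\circ f),\qquad Z_I=\sup_g\Big|\sum_{i\in I}\sigma_ix_i(g)\Big|.$$
Then $|x_i(g)|\le a_i$. Jensen's inequality and symmetry give $\|N\,\mathrm{gap}(f)\|_u\le\|Z_{[N]}\|_u$.

**Step 2: One scale.** Condition on all $Q_i,Q_i'$. Suppose every $a_i$ with $i\in I$ lies in scale $j$. Put $r^2=\sum_Ia_i^2$ and $\mu=\sum_Ia_i^2(Q_i+Q_i')/(2r^2)$. For $E=\{g\circ f\ne g'\circ f\}$, we have $|x_i(g)-x_i(g')|\le\min\{2a_i,(Q_i+Q_i')(E)\}$. Hence
$$\sum_I|x_i(g)-x_i(g')|^2\le\sum_I2a_i(Q_i+Q_i')(E)\le\frac{4r^2\mu(E)}{s_{j+1}}.$$
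Proposition 1(1) gives $\varepsilon r$-covers of size $(120/(\varepsilon^2s_{j+1}))^d\le(e/\varepsilon)^{Cd2^j}$. Thus $\mathbb E_\sigma Z_I\le Cr\sqrt{d2^j}$.

**Step 3: All scales.** Choose thresholds $\tau$ for $(D_f,u/N)$ and $\tau_j$ for $(D_f^{(j)},2^jd/N)$. For $a$ in scale $j$, put $\omega(a)=\psi_\tau(a)+\psi_{\tau_j}(a)\le2$, and put $\omega(0)=0$. Let $I_j$ contain the indices with $a_i$ in scale $j$ and $a_i\le\min\{\tau,\tau_j\}$, and let $I=\bigcup_jI_j$.

Outside $I$ we have $a_i\le\omega(a_i)$. On $I_j$ we have $\omega(a_i)=a_i^2/\tau+a_i^2/\tau_j$. By Step 2, Proposition 1(2) and $\sqrt{yz}\le y/\tau+\tau z$,
$$\begin{aligned}\|Z_{[N]}\|_{L_u(\sigma)}&\le\sum_{i\notin I}a_i+C\sum_j\Big(d2^j\sum_{I_j}a_i^2\Big)^{1/2}+C\Big(u\sum_Ia_i^2\Big)^{1/2}\\&\le C\Big[\sum_i\omega(a_i)+\sum_jd2^j\tau_j+u\tau\Big].\end{aligned}$$
If a threshold is zero, the corresponding index set is empty. By Proposition 2, the expectation of the bracket is at most $CN[\Gamma_{d/N}(D_f)+K_{u/N}(D_f)]$.

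For $u=1$ this proves the bound in expectation, since $K_{1/N}\le\Gamma_{d/N}$. For general $u$, take the $L_u$ norm over the data and apply Proposition 1(3). The inequality $\Pr(Z>e\|Z\|_u)\le e^{-u}$ then gives (a).

For a single hypothesis, $\mathbb E_\sigma Z_I\le(\sum_Ia_i^2)^{1/2}$ for every $I$, so only the threshold $\tau$ is needed. The same argument gives, with probability at least $1-e^{-u}$,
$$|R(h)-\hat R(h)|\le C[K_{u/N}(V_h)+u/N]. \tag{5}$$

**Step 4: Uniformity over $h$.** Let $\mathcal N$ be an $s^2$-net for $\bar P$ with $\ln|\mathcal N|\le4d\ln(e/s)$, and let $\pi h$ be a nearest net point to $h$. Consider the functions
$$Q\mapsto\epsilon_Q(h)-\epsilon_Q(h'),\qquad Q\mapsto Q(h\ne h'),\qquad\text{for }\bar P(h\ne h')\le s^2.$$
They are bounded by $1$ and have second moments at most $s^2$. Given a finitely supported law for $Q$ with mean $\mu$, move $h$ and $h'$ to an $\varepsilon^2/4$-net for $\mu$. This changes either function by at most $\varepsilon$ in $L_2$. Proposition 1(4) therefore applies with $v=Cd$. With probability at least $1-e^{-u-1}$, all $h$ satisfy
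$$|(R-\hat R)(h)-(R-\hat R)(\pi h)|\le C(s\sqrt t+t),\qquad\frac1N\sum_iQ_i(h\ne\pi h)\le C(s^2+t). \tag{6}$$
Moreover $|V_h-V_{\pi h}|\le(Q+Q')(h\ne\pi h)$, so Proposition 2(1) gives
$$|K_t(V_h)-K_t(V_{\pi h})|\le2s\sqrt t. \tag{7}$$
Apply (5) to each net point with parameter $u+\ln|\mathcal N|+1$. Together with (6) and (7), this proves (b). □

### B.2 PROOF OF LEMMA 2

Let $X\in[0,b]$ be a symmetric function of $(Q,Q')$, and let $\hat X$ be its empirical version. We claim that for fixed $t,v>0$, with probability at least $1-e^{-v}$,
$$K_t(X)\le4K_t(\hat X)+12bv/N. \tag{8}$$
Put $\tau=K_t(X)/(2t)$. Proposition 2(2) gives $\mathbb E\psi_\tau(X)\ge K_t(X)/2$.

The mean $U$ of $\psi_\tau(\hat X)$ is a U-statistic. It is therefore an average of means of $k=\lfloor N/2\rfloor\ge N/3$ independent terms (Hoeffding, 1963). Every $Y\in[0,b]$ satisfies $\mathbb Ee^{-Y/b}\le e^{-\mathbb EY/(2b)}$. Jensen's inequality thus gives $\mathbb E\exp(k(\mathbb EU/2-U)/b)\le1$. With probability at least $1-e^{-v}$, it follows that
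$$U\ge K_t(X)/4-3bv/N.$$
Let $\hat\tau$ be a threshold for $(\hat X,t)$. If $\hat\tau\le\tau$, then $\psi_{\hat\tau}\ge\psi_\tau$ and $K_t(\hat X)\ge U$. Otherwise $K_t(\hat X)\ge\tau t=K_t(X)/2$. This proves (8).

For (a), apply (8) to $(D_f,u/N)$ with $b=1$ and $v=u+1$. Apply it also to each $(D_f^{(j)},2^jd/N)$ with $b=s_j$ and $v=u+j+2$. The failure probabilities sum to less than $e^{-u}$, and $\sum_js_j(u+j+2)\le Cu$. Proposition 2(3) gives (a).

For (b), apply (8) to $V_{h'}$ for each $h'\in\mathcal N$, with $v=u+\ln|\mathcal N|+1$. By (7),
$$K_t(V_h)\le4K_t(\hat V_{\pi h})+C(s\sqrt t+t).$$
On the event (6), the empirical second moment of $\hat V_h-\hat V_{\pi h}$ is at most $C(s^2+t)$. Hence $K_t(\hat V_{\pi h})\le K_t(\hat V_h)+C(s\sqrt t+t)$. □

### B.3 PROOF OF THEOREM 1

If $\kappa<\infty$, apply Lemmas 1(a) and 2(a) to every $f$ with parameter $u+\kappa+2$. For each integer $k\ge1$, apply Lemmas 1(b) and 2(b) with $s=e^{-k}$ and parameter $u+k+3$. The total failure probability is less than $e^{-u}$.

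Fix $f$ and $D\succeq\hat D_f$. Put $\Delta=\mathbb ED$ and $\Lambda=d\ln(e+1/(\Delta+d/N))$.

If $\kappa\le\Lambda$, then $\lambda(\Delta)=\lambda(d/N)=\kappa$. The (a) parts and the monotonicity statements of Proposition 2 give the result.

If $\kappa>\Lambda$, then $\Lambda\le\min\{\lambda(\Delta),\lambda(d/N)\}$. Put $t=(\Lambda+u)/N$. We may assume $t\le1$, since otherwise $\mathfrak B_u(D)\ge1$. Take $k=\lceil\Lambda/d\rceil$, so that $s\le\Delta+d/N$. Since $\hat V_{g\circ f}\le\hat D_f$, the (b) parts give
$$\mathrm{gap}(f)\le C[K_t(D)+\Delta\sqrt t+t]\le C[2K_t(D)+t]\le2C\,\mathfrak B_u(D).$$
Omitting Lemma 2 gives the version with $D_f$. □

### B.4 PROOF OF THEOREM 2

**(a)** Fix $A$ and consider one episode. Put $h=A(\hat{\mathcal S})$, $f=A^f(\hat{\mathcal S})$ and $Y=\mathbb E[\mathrm{disc}_f(\hat{\mathcal S},\hat{\mathbb T})\mid\hat{\mathcal S}]$. Jensen's inequality gives $|R(h)-\hat R(h)|\le Y$. By the triangle inequality, the profile $D_f$ has mean at most $2Y$.

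Let $Z$ be the least $u\ge1$ for which the $D_f$ version of Theorem 1 holds for this sample. Then $\Pr(Z>u\mid N)\le e^{-u}$ for $u\ge1$, so $\mathbb E[Z\mid N]\le C$. By (3),
$$|R(h)-\hat R(h)|\le C\sqrt{\frac{Y(d+\lambda(Y)+Z)}N}+C\min\Big\{Y,\frac ZN\Big\}+C\min\Big\{Y,\frac{\lambda(d/N)}N\Big\}.$$
The first term absorbs the other two, as follows.

- For the second term, use $\min\{y,z\}\le\sqrt{yz}$.
- If $Y\le\sqrt{d/N}$, then $\lambda(d/N)\le2\lambda(Y)$, and the same inequality handles the third term.
- If $Y>\sqrt{d/N}$, then $d<N$ and $\lambda(d/N)/N\le C(d/N)^{3/4}\le C\sqrt{Yd/N}$.

Put $\Delta=\mathbb EY=\mathbb E\hat\Delta(A)$. Cauchy–Schwarz and the concavity of $x\lambda(x)$ give
$$\mathbb E|R(h)-\hat R(h)|\le C\sqrt{\Delta(d+\lambda(\Delta))\,\mathbb E[1/N]}+C\sqrt{\Delta\,\mathbb E[Z/N]}.$$
The left side is also at most $\Delta$. Hence $|L(A)-\mathbb E\hat L(A)|\le\varphi_{\mathbb E[1/N]}(\Delta)$ for large $C_0$. This deterministic inequality holds for every $A$. Since $\varphi_r$ is nondecreasing, (4) follows.

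**(b)** We may assume $N\ge8$. Let $w_I$ be the fraction of episodes with source set $I$. Given $I$, the target is uniform on $I^c$. Call $I$ *balanced* if $N/4\le|I|\le3N/4$. Under $w$, the size $|I|$ is $\mathrm{Bin}(N-1,1/2)$ conditioned to be positive. By Chebyshev's inequality, the unbalanced sets contribute at most $C/N$.

For balanced $I$, repeat Appendix B.3 with Lemma 1 applied to the domains in $I$ and Lemma 2 to those in $I^c$. Both sizes lie in $[N/4,N]$, so only constants change. With probability at least $1-e^{-v}$, the gap of every $f$ on $I$ is at most $C\mathfrak B_v$ of its empirical profile on $I^c$. Let $Z_I$ be the least such $v\ge1$, and put $Z_I=0$ for unbalanced $I$. These variables do not depend on $A$.

For $f=A^f(\hat{\mathcal S}_I)$, the profile on $I^c$ has mean at most $2Y_I$, where $Y_I=|I^c|^{-1}\sum_{k\notin I}\mathrm{disc}_f(\hat{\mathcal S}_I,Q_k)$. By (3), the gap on a balanced $I$ is at most
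$$C\Big[\varphi_{1/N}(Y_I)+\sqrt{Y_IZ_I/N}+(\lambda(d/N)+Z_I)/N\Big].$$
Since $\mathbb Ee^{Z_I/2}\le C$, convexity and Markov's inequality give $\sum_Iw_IZ_I\le Cu$ with probability at least $1-e^{-u}$. Also $\sum_Iw_IY_I=\hat\Delta(A)$. Average the last display, using the concavity of $\varphi_{1/N}$ and Cauchy–Schwarz. □

### B.5 HARD ENVIRONMENTS

**Proposition 3. (Planted Paths)** *Let $X\in[0,1]$ be a random variable and $n=\infty$. There are a finite class $\mathcal H$ of VC dimension $d$, environments $(\mathscr P_\theta)_{\theta\in\mathcal H}$ and a number $\gamma$ with the following properties.*

1. *Under $\mathscr P_\theta$, the hypothesis $\theta$ minimizes $R$ among all classifiers, and $R(h)-R(\theta)\le2\gamma$ on $\mathcal H$.*
2. *Every learner has $\mathbb ER(\hat h)-R(\theta)\ge\gamma/5$ for some $\theta$.*
3. *For every $\theta$ and every fixed $f$, we have $\sup_g|\epsilon_Q(g\circ f)-1/4|\preceq X/8$.*

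*In the tree version, $|\mathcal F|=1$ and $\gamma\ge c\,\Gamma_{d/N}(X)$. For each finite $\Lambda$ with $3d\le\Lambda\le d\ln(e+1/\mathbb EX)$, there is also a flat version with $|\mathcal G|=1$, $\ln|\mathcal F|\le\Lambda$ and $\gamma\ge cK_{\Lambda/N}(X)$.*

*Proof.* **Step 1: Common construction.** Take a forest with levels $0,\dots,J$. It has $m_0\ge2$ roots, and each node of level $j-1$ has $m_j$ children. The input space consists of $d$ copies of the forest and a point $x_0$. A hypothesis is the indicator of one root-to-leaf path in each copy. No two nodes of one copy are shattered, so the VC dimension is $d$.

A domain from $\mathscr P_\theta$ is generated as follows.

- Choose a copy uniformly, and draw weights $X_v\in[0,1]$ on its nodes with $\sum_vX_v\le2$.
- For $v$ at level $j$, put $w_v=W_j(X_v)/12$, where $W_j:[0,1]\to[0,1]$ and $W_j(0)=0$.
- Draw independent labels $y_v$ with $\Pr(y_v=1)=(1\pm w_v)/2$, taking the plus sign exactly when $\theta(v)=1$.
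- Put mass $X_v/8$ on $(v,y_v)$. Put the rest on $(x_0,0)$ and $(x_0,1)$, so that label $1$ has total mass $1/4$.

**Step 2: The two versions.** In the tree version, $m_0=2$ and $m_j=2^{2^{j-1}}$, so level $j$ has $2/s_j$ nodes. Draw $X$ once and give every node of level $j$ the weight $X^{(j)}$. The weights sum to at most $2$. Choose $W_j$ feasible for $K_{2^jd/N}(X^{(j)})$ and within a factor $2$ of optimal. Choose $J$ to capture half of the sum in Proposition 2(3). Take $f$ injective, so that $\mathcal G$ is a copy of $\mathcal H$.

In the flat version, $J=0$ and $m_0=m=\lfloor e^{\Lambda/d}/4\rfloor$. The assumptions give $m\,\mathbb EX\le1$ and $\Lambda/3\le d\ln m\le\Lambda$. Let $q$ be the nonincreasing quantile function of $X$. Put $X_v=q((U+v/m)\bmod1)$ for $v=1,\dots,m$, with $U$ uniform. Each $X_v$ has the law of $X$, and monotonicity of $q$ gives $\sum_vX_v\le1+m\,\mathbb EX\le2$. Choose $W_0$ feasible for $K_{d\ln m/N}(X)$ and within a factor $2$ of optimal. Take $\mathcal F=\mathcal H$, with the identity as the only classifier.

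In both versions, a path has at most one node $v$ of nonzero weight. The error of the hypothesis is then $1/4\pm X_v/8$, which proves property 3.

Under $\bar P$, label $0$ is the majority at $x_0$. At a node $v$ of level $j$, label $\theta(v)$ outweighs the other label by $\gamma_j=\mathbb E[X_vw_v]/(8d)$. Thus every classifier satisfies
$$R(h)-R(\theta)\ge\sum_v\gamma_{\mathrm{level}(v)}\mathbb 1_{h(v)\ne\theta(v)}, \tag{9}$$
with equality if $h(x_0)=0$. Setting $\gamma=d\sum_j\gamma_j$ gives property 1 and the stated lower bounds on $\gamma$.

**Step 3: No level can be identified.** Let $\theta$ be uniform, and fix a copy and a level $j$. Condition on the paths in the other copies and on the levels before $j$ in this copy. There remain $m=m_j$ equally likely candidates $z$ for the next node.

Let $\mathbb P_z$ be the law, given $z$, of all the copies, weights and labels drawn for the $N$ domains. Let $\mathbb P_0$ be their law when all nodes at levels $\ge j$ of this copy have the minus sign.

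Take two independent uniform continuations of $z$, and let $T$ be their last common level. A common node contributes the factor $1+4w_v^2/(1-w_v^2)$ to the $\mathbb P_0$-expectation of the product of their likelihood ratios. Every other node contributes $1$. At most one common node has $w_v\ne0$ in a given domain, so
$$1+\chi^2(\mathbb P_z\|\mathbb P_0)=\mathbb E\Big(1+\sum_{k=j}^T\beta_k\Big)^N,\qquad\beta_k=\frac1d\,\mathbb E\frac{4w_v^2}{1-w_v^2}\le\frac{\mathbb E\,W_k(X_v)^2}{35d},$$
where $v$ is any node of level $k$.

In the flat version this is at most $m^{1/35}$. In the tree version, $N\beta_k\le2^k/35$ and $\Pr(T\ge k)=2^{-(2^k-2^j)}$ for $j\le k\le J$. Hence $2^T-2^j$ is dominated by an exponential variable of rate $\ln2$, and
$$1+\chi^2\le e^{2^j/35}\,\mathbb E\,e^{2(2^T-2^j)/35}\le\tfrac87m^{1/8}.$$
The last bound therefore holds in both versions.

Let $E_z$ be the event that the learner labels $z$, and no other candidate, by $1$. These events are disjoint, so Cauchy–Schwarz gives
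$$\frac1m\sum_z\mathbb P_z(E_z)\le\frac1m\sum_z\sqrt{\tfrac87m^{1/8}\,\mathbb P_0(E_z)}\le\sqrt{\tfrac87m^{-7/8}}<\frac45.$$
The learner thus errs on each level of each copy with probability at least $1/5$. Property 2 follows from (9). □

### B.6 PROOF OF THEOREM 3

**(a)** Since $K_{a+b}\le\sqrt2\max\{K_a,K_b\}$, it suffices to treat the parts of (2) separately.

Let $X=\xi D$, where $\xi$ is an independent Bernoulli$(1/100)$ variable. Reusing the same $W$ shows that $K_t(X)\ge K_t(D)/100$ and $\Gamma_t(X)\ge\Gamma_t(D)/100$.

Suppose a fixed $f$ and a constant $a$ satisfy $Y_i:=2\sup_g|\epsilon_{Q_i}(g\circ f)-a|\preceq X$. Then $\mathrm{disc}_f(Q_i,Q_k)\le\max\{Y_i,Y_k\}$. By Proposition 1(5), with probability at least $0.98$ the fraction of $Y_i$ above $x$ is at most $\Pr(D>x)/2$ for all $x\ge0$. Hence
$$\Pr(\hat D_f\preceq D)\ge0.98. \tag{10}$$

*The terms $\Gamma_{d/N}$ and $K_{\lambda(\mathbb ED)/N}$.* In Proposition 3, consider the learner that minimizes $\hat R(g\circ f)+B(\hat D_f)$. With probability at least $0.96$, the assumed bound holds and the event in (10) occurs for the feature extractor of $\theta$. The excess risk is then at most $2B(D)$. It is always at most $2\gamma$. Therefore $\gamma/5\le2B(D)+0.08\gamma$, and $B(D)\ge0.06\gamma$.

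The tree version gives $B(D)\ge c\,\Gamma_{d/N}(D)$. If $\lambda(\mathbb ED)\ge3d$, the flat version gives $B(D)\ge cK_{\lambda(\mathbb ED)/N}(D)$. Otherwise that term is at most $\sqrt3\,\Gamma_{d/N}(D)$.

*The term $K_{u/N}$.* Let $W=W(X)$ be feasible for $K_{u/N}(X)$. Take one hypothesis whose error in a domain is $(1+\sigma X)/2$, with $\sigma=\pm1$. Let $\mathbb E[\sigma\mid X]$ equal $0$ in environment 0 and $W/2$ in environment 1. The risks satisfy $R_1-R_0=\mathbb E[XW]/4$. The laws of the data satisfy $1+\chi^2(\mathbb P_1\|\mathbb P_0)\le e^{u/4}$.

Suppose $B(D)<\mathbb E[XW]/8$, and let $E=\{\hat D_f\preceq D,\ |\hat R-R_1|\le B(D)\}$. Then $\mathbb P_1(E)\ge0.96$. On $E$ the assumed bound fails for environment 0, so $\mathbb P_0(E)\le e^{-u}$. Cauchy–Schwarz gives $0.96^2\le e^{-3u/4}$, a contradiction. Hence $B(D)\ge K_{u/N}(X)/8$.

*The term $u/N$.* Take one hypothesis with error $1$ on a fraction $p=\min\{1/2,u/(4N)\}$ of the domains and error $0$ on the rest. With probability $(1-p)^N\ge e^{-u/2}>e^{-u}$, its empirical profile is zero and its gap is $p$. Thus $B(D)\ge B(0)\ge p$.

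*The term $\lambda(d/N)/N$.* Put $\Lambda=\min\{\lambda(d/N),N\}$. By the previous case we may assume $\Lambda>1$. Take $b$ blocks of $m$ points each. A domain is a point mass at $(x,0)$, where $x$ equals each of these points with probability $p$, and equals an extra point otherwise. Let $\mathcal F$ consist of the indicators of sets with at most one point per block, with the identity as classifier. Choose the parameters as follows.

- If $\Lambda\le3d$, take $b=\lceil\Lambda/3\rceil$, $m=1$ and $p=1/(2N)$.
- If $y=\Lambda/d>3$, take $b=d$, $m=\lfloor e^{y/3}\rfloor$ and $p=y/(6N)$. In this case $e^y\le e+N/d$, so $d/N\le2e^{-y}$.

In both cases,
$$b\le d,\qquad(m+1)^b\le e^\Lambda,\qquad bmp\le1,\qquad bp\ge\frac\Lambda{6N},\qquad\mu:=m(1-p)^N\ge\frac12.$$
The number of unseen points in a block has mean $\mu$ and second moment at most $\mu+\mu^2$. It is therefore positive with probability at least $1/3$. By Markov's inequality, with probability at least $1/5$, at least $b/6$ blocks contain an unseen point. Selecting one from each gives zero training error, zero empirical profile, and risk at least $\Lambda/(36N)$. Thus $B(D)\ge B(0)\ge\Lambda/(36N)$.

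**(b)** Let $X$ be Bernoulli$(q)$ with $q=x/10$, so that $K_t(X)=\min\{q,\sqrt{tq}\}$. Use the tree version if $\lambda(x)<3d$, and otherwise the flat version with $\Lambda=\lambda(x)$. Then $\gamma\ge c\,\varphi_{1/N}(x)$.

Call $h$ *admissible* if $|\hat R(h)-1/4|\le x/2$. Let $\hat h$ minimize $\hat R$ among the admissible hypotheses, and let it be arbitrary in $\mathcal H$ if there are none. Choose $\theta$ by property 2 for this learner. Property 3 gives $\mathbb E|\hat R(\theta)-1/4|\le x/80$, so $\theta$ is inadmissible with probability at most $1/40$.

Let $A$ output $\hat h$ if $\theta$ is admissible, and $\theta$ otherwise. Its training error never exceeds $\hat R(\theta)$. Hence
$$L(A)-\mathbb E\hat L(A)\ge L(A)-R(\theta)\ge\gamma/5-2\gamma/40=3\gamma/20.$$
Finally, compare the source and target errors with $1/4$. Property 3 gives $\mathbb E\hat\Delta(A)\le x/40$ in the tree version. In the flat version, admissibility and property 3 give $\mathbb E\hat\Delta(A)\le x/2+x/80+x/80\le x$. □

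### B.7 FAILURE OF (1) FOR RECYCLED EPISODES

Let domain $i$ be the point mass at $(b_i,0)$, where $b_i$ is a uniform sign. Let $\mathcal H$ consist of the two constant classifiers, so that all discrepancies vanish. Let $\mathcal A$ contain one algorithm, which on source set $I$ outputs the constant $1$ exactly when $\sum_{i\in I}b_i>0$. By symmetry, $L(A)\le1/2$ for every law of the number of sources.

For large $N$, the event $\sum_ib_i\ge2\sqrt N$ has probability above $0.02$. On this event, the sum over a uniform subset has mean at least $\sqrt N$ and variance $N/4$. It is therefore positive with probability at least $3/4$. The episode weights on nonempty sets are proportional to $N-|I|$, so they are within $o(1)$ of uniform in total variation.

Thus $\hat L(A)-L(A)\ge1/5$ with probability above $0.02$. With $\delta=0.001$ and $n,N\to\infty$, inequality (1) would bound this difference by $0.003+o(1)$ with probability $0.995$. □

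### B.8 PROOF OF COROLLARY 1

The excess risk of ERM is at most $2\,\mathrm{gap}(f)$. Split the gap at the average of the true source errors. The first part has expectation at most $C\Gamma_{d/N}(D)$, by Lemma 1 with $n=\infty$ and Proposition 2(3). Given the sources, the $Nn$ examples are independent. Symmetrization and Proposition 1(1)–(2) then bound the expectation of the second part by $C\sqrt{d/(Nn)}$.

For the lower bound, use the tree version of Proposition 3 with $X=\xi D$, where $\xi$ is an independent Bernoulli$(1/2)$ variable. By property 3, the discrepancy is dominated by the maximum of two copies of $X$, and hence by $D$. Property 2 gives the lower bound $c\,\Gamma_{d/N}(D)$, even for learners that know the source distributions exactly.

Environments concentrated on one domain also belong to $\mathfrak E(D)$. For them the problem is agnostic learning from $Nn$ examples, whose minimax excess risk at VC dimension $d$ is at least $c\min\{1,\sqrt{d/(Nn)}\}$ (Anthony & Bartlett, 1999, Chapter 5). The larger of the two lower bounds gives the claim. □
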